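# An Arcsine Law for Approximate Linear Programming in a Controlled Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

De Farias and Van Roy [1] found that average-cost approximate linear programming with a cubic basis can destabilize a controlled queue. They repaired the example with a second phase that uses geometric state-relevance weights. We ask what happens when the basis is enlarged. We study a queue with buffer $B$, holding cost $x^m$, and finitely many service rates on both sides of the arrival rate, under a nondegeneracy condition that their example satisfies. The basis has degree $d\to\infty$, with $d\log^2 d=o(B)$. We prove that the normalized increments of every exact solution obey an arcsine law, both in the first phase and in the second phase with geometrically decaying weights. The greedy policy therefore uses the slowest rate on an explicit fraction of the states. In their example this fraction is 57.4%, and the average cost is $(1+o(1))B^2$, asymptotically the largest possible. This remains true when $d\gg\sqrt{B\log B}$, although the basis then approximates the differential cost function uniformly with vanishing error. In that range, with the second phase run at the first-phase cost estimate, the reweighting iteration whose convergence they left open alternates forever between an asymptotically worst policy and an asymptotically optimal one.

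## 1 Introduction

Approximate linear programming (ALP) [2, 3] fits a combination of basis functions to the solution of Bellman's equation, and then controls the system greedily with respect to the fit. De Farias and Van Roy [1] examined the average-cost version on a controlled queue with a cubic basis. They found numerically that the usual linear program, which they call the first phase, estimates the optimal average cost within 2% while its greedy policy fills the buffer. Their remedy was a second phase with state-relevance weights. Geometric weights, chosen to imitate the stationary distribution of a stable policy, gave a policy within about 5% of optimal.

A user who wanted to recover the remaining 5% would add basis functions. We ask which policy results. Our results concern exact solutions, for a family of single queues that contains the example of [1]. They assume a nondegeneracy condition (Assumption 1) and a degree $d\to\infty$ with $d\log^2d=o(B)$.

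**A limit law for the solution and its greedy policy.** In the first phase, and in the second phase with geometrically decaying weights, the solution oscillates across the buffer like a Chebyshev polynomial. We obtain its limiting distribution and the fraction of states at which the greedy policy serves most slowly. That fraction depends only on the arrival rate and the two extreme service rates. When an explicit drift $\kappa$ is positive, as it is in [1], the greedy policy is asymptotically the worst policy. This holds even if the weights are the optimal stationary distribution.

Existing average-cost guarantees [4, 5] are upper bounds involving mixing times or the distribution induced by the computed policy. Failures of ALP policies have been shown numerically [1] and in small constructed examples, such as the three-state example for dual solutions in [6]. To our knowledge, no earlier result identifies the limiting policy as the basis grows.

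**Weights that succeed with the same basis.** When $d\gg\sqrt{B\log B}$, the basis approximates the differential cost function uniformly within $e^{-\Omega(d^2/B)}$. If the second phase is run at the first-phase cost estimate, uniform or power-law weights then give an asymptotically optimal policy. The failure in this range is therefore caused by the weights.

**A negative answer on iterative reweighting.** The conclusion of [1] asks whether one obtains a convergent scheme by repeatedly using the stationary distribution of the last greedy policy as the weights. For discounted problems, de Farias and Weber [7] prove that certain fixed points exist, Pakiman et al. [8] report instability in experiments, and Li et al. [9] prove convergence for a smoothed variant based on the dual. Under the conditions of the previous paragraph, and when $\kappa>0$, we prove that the original scheme, started from geometric weights, alternates between the two extremes of performance.

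## 2 The Controlled Queue

The states are $0,\dots,B$. In state $x$ the controller chooses a rate $q$ from a finite set $Q\subset(0,1-p]$. The queue grows by one with probability $p$ if $x<B$, shrinks by one with probability $q$ if $x>0$, and otherwise stays put. The smallest and largest rates satisfy $q_-<p<q_+$. The cost is $g(x,q)=x^m+f(q)$, where $m\ge1$ is an integer. We write

$$a=p-q_-,\qquad b=q_+-p,\qquad \beta=p/q_+ .$$

A policy $u$ has average cost $\lambda_u$ and stationary distribution $\pi_u$, with

$$\pi_u(x)/\pi_u(x-1)=p/u(x).\tag{1}$$

The optimal average cost $\lambda^*$ is bounded uniformly in $B$, as the policy $u\equiv q_+$ shows.

We describe a function $h$ with $h(0)=0$ by its increments $y(x)=h(x)-h(x-1)$, and set $y(0)=y(B+1)=0$. Let

$$s_y(x,q)=g(x,q)+p\,y(x+1)-q\,y(x).$$

Bellman's equation is $\min_q s_y(x,q)=\lambda^*$ for all $x$. A policy is *greedy* for $y$ if it minimizes $f(q)-qy(x)$ at each state. By (1), every $u$ and $y$ satisfy

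$$\lambda_u=\sum_x\pi_u(x)\,s_y(x,u(x)).\tag{2}$$

Following [1], we also solve Bellman's equation with an arbitrary $\lambda$ and with state $0$ omitted. The solution $y_\lambda$ is given by the backward recursion

$$y_\lambda(x)=\min_q\frac{g(x,q)-\lambda+p\,y_\lambda(x+1)}{q},\qquad 1\le x\le B.\tag{3}$$

In particular, $y_{\lambda^*}$ gives the increments of the differential cost function $h^*$. The polynomial

$$Y_\lambda(x)=\frac1{q_+}\sum_{j\ge0}\beta^j\big(g(x+j,q_+)-\lambda\big)=\frac{x^m}{b}+O(x^{m-1})$$

satisfies $q_+Y_\lambda(x)=g(x,q_+)-\lambda+pY_\lambda(x+1)$. We call $y$ *$\lambda$-feasible* if $s_y(x,q)\ge\lambda$ for all $x\ge1$ and all $q$.

Throughout, $B$ is large. The letter $C$ denotes a positive constant that may change from line to line. It does not depend on $B$, on the degree, or on the choice of solution.

**Lemma 1.** *Let $\lambda\le\lambda'$ lie in a fixed bounded interval. There is a constant $x_0\ge3$ for which the following hold.*

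*(a) For $x_0\le x\le B$, the rate $q_+$ attains the minimum in (3), $y_\lambda(x)\ge x^m/C$, and $Y_\lambda(x)-y_\lambda(x)=\beta^{B+1-x}Y_\lambda(B+1)$. For $1\le x<x_0$, we have $-C\le y_\lambda(x)\le Y_\lambda(x)$.*

*(b) $0\le y_\lambda-y_{\lambda'}\le C(\lambda'-\lambda)$.*

*(c) If $y$ is $\lambda$-feasible, then $D=y_\lambda-y$ satisfies $0\le D(x)\le\beta^{1-x}D(1)$ for $x\ge1$.*

*(d) If in addition $y(1)\ge-C$, then $-x^m/a-C\le y(x)\le x^m/b+Cx^{m-1}$ for $x\ge1$.*

**Proof:** For large $N$, the ratio $(N+f(q))/q$ is positive and is minimized at $q_+$. Backward induction gives (a) for $x\ge x_0$, and the remaining $x_0-1$ steps of (3) give the rest. For $x\ge x_0$, the difference in (b) is $(\lambda'-\lambda)(1-\beta^{B+1-x})/b$. Each remaining step of (3) is monotone and Lipschitz, which proves (b).

If $q$ attains the minimum in (3), feasibility gives $qD(x)\ge pD(x+1)$. Since $D(B+1)=0$, this proves (c). The upper bound in (d) follows from $y\le y_\lambda\le Y_\lambda$. For the lower bound, iterate

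$$y(x+1)\ge\frac{q_-}{p}\,y(x)-\frac{x^m+C}{p}$$

and use $\sum_{j\ge0}(q_-/p)^j=p/a$. $\square$

## 3 Approximate Linear Programming

We extend the basis of [1] to degree $d$. It consists of the indicator of $\{x\ne0\}$ and the monomials $x,\dots,x^d$. Thus $y$ is *admissible* if $y(1)$ is arbitrary and $y(2),\dots,y(B)$ are values of a polynomial of degree less than $d$.

The *first phase* is

$$\max\{\lambda:\ y\text{ admissible},\ s_y(x,q)\ge\lambda\text{ for all }x\ge0\text{ and all }q\}.$$

Its value $\lambda_1$ is at most $\lambda^*$, by (2).

The *second phase* maximizes $\sum_xc(x)h(x)$ for weights $c\ge0$. We normalize the weights so that their tails $\bar c(x)=\sum_{z\ge x}c(z)$ satisfy $\bar c(1)=1$. Given $\lambda_2\le\lambda_1$, the program is

$$\max\Big\{\sum_{x\ge1}\bar c(x)y(x):\ y\text{ admissible and }\lambda_2\text{-feasible}\Big\}.$$

It is feasible, and it is bounded by Lemma 1(c).

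Fix constants $A$ and $\rho\in(0,1)$. We call the weights *light* if $\bar c(x)\le A\rho^x$ for all $x\ge1$. For suitable $A$ and $\rho$, this includes any fixed geometric weights and, by Lemma 1(a), the optimal stationary distribution. The constants $C$ may depend on $A$ and $\rho$.

**Assumption 1 (Nondegeneracy).** *There is a constant $\lambda_0$ such that $\lambda_0\le\lambda_1$ for all large $B$ and $d$, and $q_+$ does not minimize $f(q)-qY_{\lambda_0}(2)$. The second phase is run with $\lambda_0\le\lambda_2\le\lambda_1$.*

This says that full speed is not the best choice when only two jobs are present.

**Assumption 2 (Degree).** *$d\to\infty$ and $d\log^2d=o(B)$.*

Both assumptions hold from now on. Limits are taken along an arbitrary sequence of buffers, degrees, weights, values of $\lambda_2$, optimal solutions and greedy policies. They are therefore uniform in these choices.

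**Example 1.** The queue of [1] has $p=0.35$, $Q=\{0.1625,0.325,0.4875,0.65\}$, $m=2$ and $f(q)=500q^2$. Since

$$500q^2+350(0.35-q)=500(q-0.35)^2+61.25,$$

the choice $y\equiv350$ shows that $\lambda_1\ge61.25$ for $B\ge12$. The rate $q_+$ minimizes $f(q)-qY$ only if $Y\ge568.75$, whereas

$$Y_{54}(2)=(113/9+211.25-54)/0.3<567.$$

Thus Assumption 1 holds with $\lambda_0=54$. It covers both choices made in [1], namely $\lambda_2=\lambda_1$ and $\lambda_2=0.95\lambda_1$.

We use five published facts about a real polynomial $P$ of degree at most $n$. Here $T_n$ is the Chebyshev polynomial.

- **(P1)** [10] If $|P|\le1$ on $[-1,1]$, then $|P(\pm(1+t))|\le T_n(1+t)$ for $t\ge0$. Moreover, $\frac12(1+\sqrt{2t})^n\le T_n(1+t)\le\min\{e^{n\sqrt{2t}},(2+2t)^n\}$.
- **(P2)** (Bernstein–Szegő [10]) A real trigonometric polynomial $\psi$ of degree at most $n$ with $|\psi|\le1$ satisfies $\psi'^2+n^2\psi^2\le n^2$. In particular, if $|P|\le1$ on $[v,w]$, then $|P'(x)|\le n/\sqrt{(x-v)(w-x)}$ on $(v,w)$.
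- **(P3)** (Coppersmith–Rivlin [11]) If $|P|\le1$ at $N>n$ consecutive integers, then $|P|\le Ce^{Cn^2/N}$ on the interval that they span.
- **(P4)** (Rakhmanov [12]) Under the same hypothesis, $|P|\le C$ at the points of that interval whose distance from both ends is at least $n^2/N$.
- **(P5)** (de Wolf [13]; see [14, Theorem 1.4], followed by symmetrization) Let $1\le L\le B/4$, and let $i\in\{0,\dots,B\}$ be within distance $L$ of $0$ or $B$. Then the indicator of $i$ is within $4^{-L}$, on $\{0,\dots,B\}$, of a polynomial of degree at most $C\sqrt{BL}$.

## 4 Light weights: an arcsine law

In this section $y$ solves either the first phase, with $\lambda=\lambda_1$, or the second phase with light weights, with $\lambda=\lambda_2$. Let $D=y_\lambda-y$. The *gap* $G$ is $\lambda^*-\lambda_1$ in the first case and $\sum_{x\ge1}\bar c(x)D(x)$ in the second.

We first show that the gap cannot be very small. We then show that a solution with too few oscillations would have a very small gap. This is the pattern of Chebyshev's alternation theorem, although here each constraint couples two neighboring states.

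**Lemma 2.** *We have $D(1)\le CG$ and $G\le C$. Hence $y$ satisfies the bounds of Lemma 1(d).*

**Proof:** In the first phase, state $0$ gives $py(1)\ge\lambda_1-\min f$ and $py_{\lambda^*}(1)=\lambda^*-\min f$. Lemma 1(b) then yields $D(1)\le CG$, and $G\le\lambda^*-\lambda_0\le C$.

In the second phase, $D(1)\le G$ because $\bar c(1)=1$. A first-phase solution is feasible and is $O(x^m)$, so $G\le C\sum_x\rho^xx^m\le C$. $\square$

The next proof adapts a method from quantum query lower bounds [15, 16]: divide out approximate zeros, and then combine (P3) with (P1).

**Lemma 3.** $G\ge\exp(-C(1+d^2/B))$.

**Proof:** By Assumption 1, there are $q<q_+$ and $\gamma>0$ such that

$$f(q)-qY_\lambda(2)\le f(q_+)-q_+Y_\lambda(2)-\gamma$$

at $\lambda=\lambda_0$. The inequality persists for larger $\lambda$, since $Y_\lambda$ decreases. Using this $q$ in (3), together with $y_\lambda(3)\le Y_\lambda(3)$, gives $y_\lambda(2)\le Y_\lambda(2)-\gamma$. Let $E$ be the polynomial of degree less than $d$ that equals $Y_\lambda-y$ on $2,\dots,B$. Then $E(2)\ge\gamma$, and $|E(x)|\le Cx^m$ at these integers.

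Let $L=\lceil H(1+d^2/B)\rceil$, where $H\ge\max(x_0,m)$ is a large constant. Note that $L=o(B)$. By Lemma 2, it suffices to rule out $D(1)\le(\beta/8)^L$.

Suppose that this inequality holds. By Lemma 1(a) and (c), $|E(x_0+i)|\le C8^{-L}$ for $1\le i\le L$. Let $E_1$ be the quotient of $E$ by

$$\omega(x)=\frac1{L!}\prod_{i=1}^L(x-x_0-i).$$

Lagrange's formula for the remainder gives

$$E_1(x)=\frac{E(x)}{\omega(x)}-\sum_{i=1}^L\frac{E(x_0+i)}{\omega'(x_0+i)(x-x_0-i)}.$$

Since $\sum_i1/|\omega'(x_0+i)|=L2^{L-1}$, the last sum has modulus at most $C2^{-L}$ at every integer that is not a root of $\omega$. Since $|\omega(2)|\le(L+1)^{x_0}$, we obtain

$$|E_1(2)|\ge\gamma(L+1)^{-x_0}-C2^{-L}.$$

For $x\ge8L$ we have $\omega(x)\ge(3x/(4L))^L$. Hence $|E_1|\le C(8L)^m6^{-L}+C2^{-L}\le C2^{-L}$ at the integers of $[8L,B]$. By (P3) and (P1),

$$|E_1(2)|\le C2^{-L}\exp\big(Cd^2/B+C d\sqrt{L/B}\big)\le C2^{-L}\exp\big(CL/\sqrt H\big).$$

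The constants do not depend on $H$. For large $H$, the two bounds on $|E_1(2)|$ are incompatible. $\square$

Fix an integer $K\ge3$ such that

$$e^{2/K}\le\min\{q_+/p,\ p/q_-,\ 1/\rho\},\tag{4}$$

and put $X=Kd$ and $I=[X,B-X]$. Call a state *tight* if $s_y(x,q)=\lambda$ for some $q$. A tight state is *fast* if this rate is $q_+$, and *slow* if it is $q_-$.

**Lemma 4.** *There is a polynomial $R$ of degree less than $d$ such that, uniformly on $I$, we have $y(x)/x^m=R(x)+o(1)$ at the integers and*

$$-\frac1a-o(1)\le R(x)\le\frac1b+o(1),\qquad |R'(x)|\le\frac{Cd}{\sqrt{x(B-x)}}\le C\sqrt{d/B}.\tag{5}$$

*Every tight state of $I$ is either fast, with $R=1/b+o(1)$, or slow, with $R=-1/a+o(1)$.*

**Proof:** Divide the polynomial that represents $y$ by $\prod_{i=2}^{m+1}(x-i)$, and let $R$ be the quotient. The remainder interpolates $y$ at $2,\dots,m+1$, so its coefficients are bounded. Thus $R(x)=y(x)/x^m+O(1/x)$ at the integers of $[m+2,B]$, and $R$ is bounded there.

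Since $d^2/B=o(d)$, (P4) gives $|R|\le C$ on $[d,B-d]$. Then (P2) gives the derivative bound on $[2d,B-2d]$. Together with Lemma 1(d), this proves (5).

It follows that, at the integers of $I$,

$$s_y(x,q)-\lambda=x^m\big(1+(p-q)R(x)+o(1)\big).$$

For $R\in[-1/a,1/b]$, the expression $1+(p-q)R$ vanishes only at $(q,R)=(q_+,1/b)$ and $(q_-,-1/a)$. $\square$

We also need polynomials of low degree that isolate one small state. The construction follows Kahn, Linial and Samorodnitsky [17].

**Lemma 5.** *Fix $\epsilon\in(0,1/4)$ and let $M=\lfloor\epsilon d\rfloor$. There is $\sigma>0$ such that the following holds for large $d$. For each $1\le i\le x_0$, some polynomial $P_i$ of degree at most $M$ satisfies $P_i(j)=\delta_{ij}$ for $1\le j\le x_0$, and*

$$|P_i(x)|\le e^{-2\sigma d}\max(1,x/X)^M\quad\text{for all integers }x>x_0 .$$

**Proof:** Let $n=\lfloor M/2\rfloor$ and $L=\lfloor\delta X\rfloor$, where $0<\delta\le\epsilon/(3K)$. Let $\ell_i$ be the Lagrange basis polynomial for $i$ on the nodes $1,\dots,L$. Let $\chi$ be the increasing affine map from $[L,5X]$ onto $[-1,1]$. Put

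$$P_i(x)=\ell_i(x)\,T_n(\chi(x))/T_n(\chi(i)).$$

This has degree at most $M$ and has the required values on $1,\dots,L$.

For $x>L$ we have $|\ell_i(x)|\le(2ex/L)^L$. By (P1), we also have $|T_n(\chi(x))|\le\max(1,x/X)^n$. Finally, $|\chi(i)|\ge1+\delta/4$ for large $d$. Hence

$$|P_i(x)|\le2(2eX/L)^L\big(1+\sqrt{\delta/2}\big)^{-n}\max(1,x/X)^M.$$

The logarithm of the prefactor is

$$d\Big(K\delta\log(2e/\delta)-\tfrac\epsilon2\log\big(1+\sqrt{\delta/2}\big)+o(1)\Big).$$

The coefficient of $d$ has a negative limit when $\delta$ is small. $\square$

List the tight states of $I$ in increasing order. A *switch* is the interval between two consecutive ones, of which one is fast and the other slow.

**Lemma 6.** *The number $k$ of switches is at least $(1-o(1))d$.*

**Proof:** Suppose that $k\le(1-4\epsilon)d$ along a subsequence, where $\epsilon\in(0,1/4)$ is fixed. Take $M$ and $\sigma$ from Lemma 5, and put $\xi=e^{-\sigma d}$. We will show that $G\le C\xi$. This contradicts Lemma 3, because $1+d^2/B=o(d)$.

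An optimal solution of a linear program stays optimal when the constraints that are slack at it are deleted. It therefore suffices to build a good competitor that satisfies only the tight constraints.

*Step 1: a polynomial with the right signs.* Let $z_1<\dots<z_k$ be the midpoints of the switches. Put

$$U(x)=(1-x/B)^{2M}\prod_{j=1}^k(1-x/z_j),\qquad V(x)=\pm(x/X)^MU(x).$$

Choose the sign so that $V$ is negative at the fast states of $I$ and positive at the slow ones.

By Lemma 4, each switch has length at least $2\Delta$, where $\Delta=\sqrt{B/d}/C$. The $z_j$ are thus at least $2\Delta$ apart, and at least $\Delta$ from every tight state $x\in I$. For such $x$, Assumption 2 gives

$$\sum_j\frac1{|x-z_j|}\le \frac{C\log d}{\Delta}=o(1).$$

Consequently $V(x+1)$ has the sign of $V(x)$, and

$$\Big|\log\frac{V(x+1)}{V(x)}\Big|\le\frac{2M}X+o(1)\le\frac1{2K}+o(1).\tag{6}$$

Next we claim that $z_j\ge B(j/d)^2/C$. This is clear if $z_j\ge B/4$. Otherwise the first $j$ switches lie in $[X,2z_j]$. By (5), the total variation of $R$ on that interval is at most $Cd\sqrt{z_j/B}$, and each switch contributes at least a constant. This proves the claim. For $0\le x\le B$, it follows that

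$$\prod_j|1-x/z_j|\le\prod_j\frac B{z_j}\le\Big(\frac{(Cd)^k}{k!}\Big)^2\le e^{2Cd}.$$

Let $W(x)=|U(x)|\max(1,x/X)^M$. Then

$$W\le1\ \text{ on }[0,X]\cup[B-X,B],\qquad W(x)\le e^{x/K}\ \text{ on }[0,B].\tag{7}$$

On $[0,X]$, every factor of $U$ lies in $[0,1]$. On $[B-X,B]$, we have $W\le e^{Cd}(X/B)^M$, which tends to zero. The last bound follows from $W(x)\le\max(1,x/X)^{k+M}$. We also have $U\ge(1-x_0/X)^d\ge1/C$ on $[0,x_0]$.

*Step 2: a baseline that is feasible at large states.* Let $\nu\in[\lambda_0,\lambda^*+1]$, and put $t(x)=(x/B)^M$ and $F=(1-t)Y_\nu$. We claim that

$$s_F(x,q)\ge\nu\qquad\text{for all }X\le x\le B\text{ and all }q.\tag{8}$$

At $x=B$ this holds because $F(B)=0$. For $X\le x<B$,

$$s_F(x,q_+)=\nu+q_+t(x)Y_\nu(x)-p\,t(x+1)Y_\nu(x+1)\ge\nu .$$

The inequality follows from (4), since $t$ and $Y_\nu$ each grow by a factor of at most $e^{1/K}$ in one step.

Replacing $q_+$ by a smaller rate $q$ adds $f(q)-f(q_+)+(q_+-q)F(x)$. This is nonnegative because $F\to\infty$ uniformly on $[X,B-1]$. Indeed, $1-t\ge1/2$ for $x\le B/2$, while $1-t\ge M/(2B)$ and $Y_\nu\ge B/C$ for $B/2\le x\le B-1$. This proves (8).

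For $x_0\le x\le B$, Lemma 1(a) gives

$$|F(x)-y_\nu(x)|\le Cx^m(x/B)^M+CB^m\beta^{B-x}\le\xi e^{x/K-d}.\tag{9}$$

For the last step, use $x^{m+M}\le(CM)^{m+M}e^{x/K}$ and $\beta\le e^{-1/K}$. Both $(CM)^m(CM/B)^M$ and $B^me^{-B/K}$ are eventually smaller than every fixed power of $e^{-d}$.

*Step 3: the competitor.* Put

$$P=\sum_{i=1}^{x_0}\frac{y_\nu(i)-F(i)}{U(i)}P_i,\qquad \zeta=UP+\xi V,\qquad \tilde y=F+\zeta .$$

The degree of $\tilde y$ is at most $\max(m+M,k+3M)<d$, so $\tilde y$ is admissible. On $1,\dots,x_0$ we have $\tilde y=y_\nu+\xi V$. At larger integers, $|UP|\le C\xi^2W$, so $|\zeta|\le2\xi W$. By (7) and (9), the following hold at the integers:

$$|\tilde y-y_\nu|\le3\xi\ \text{ on }[1,X],\qquad|\zeta|\le2\xi\ \text{ on }[B-X,B],\qquad|\tilde y-y_\nu|\le3\xi e^{x/K}\ \text{ on }[1,B].\tag{10}$$

Since $p+q\le1$, (8) and (10) give $s_{\tilde y}(x,q)\ge\nu-3\xi$ for all $q$ and all $x\ge1$ outside $I$. If $\nu=\lambda^*$, this holds at $x=0$ as well.

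Now let $x\in I$ be tight, with tight rate $q$. At $x$ and $x+1$ we have $\zeta=(1+o(1))\xi V$. By (6), the ratio $\zeta(x+1)/\zeta(x)$ lies in $[e^{-1/K},e^{1/K}]$, and hence in $[q_-/p,\,q_+/p]$. Moreover, $\zeta(x)<0$ if $q=q_+$, and $\zeta(x)>0$ if $q=q_-$. In both cases $p\zeta(x+1)-q\zeta(x)\ge0$. Then (8) gives $s_{\tilde y}(x,q)\ge\nu$.

*Step 4: comparison.* In the first phase, take $\nu=\lambda^*$. The pair $(\lambda^*-3\xi,\tilde y)$ satisfies every tight constraint, so $G\le3\xi$.

In the second phase, take $\nu=\lambda_2+3\xi$. Then $\tilde y$ satisfies every tight constraint. By Lemma 1(b), (10) and (4),

$$G\le\sum_{x\ge1}\bar c(x)\big(y_{\lambda_2}(x)-\tilde y(x)\big)\le C\xi\sum_{x\ge1}\rho^xe^{x/K}\le C\xi.\qquad\square$$

Thus $R$ oscillates almost as often as its degree allows. This determines its distribution.

**Theorem 1 (Arcsine law).** *Let Assumptions 1 and 2 hold. Let $y$ solve the first phase, or the second phase with light weights. If $x$ is uniform on $\{1,\dots,B\}$, then*

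$$\Big(\frac xB,\ \frac{y(x)}{x^m}\Big)\ \Longrightarrow\ \Big(Z,\ \frac{\cos^2\Theta}{b}-\frac{\sin^2\Theta}{a}\Big),$$

*where $Z$ and $\Theta$ are independent and uniform on $[0,1]$ and $[0,\pi/2]$, respectively. The second coordinate of the limit has the arcsine distribution on $[-1/a,1/b]$.*

**Proof:** Parametrize $I$ by $x(t)=B/2-(B/2-X)\cos t$, for $t\in[0,\pi]$. Let $r_0=(1/b-1/a)/2$ and $r_1=\max_I|R-r_0|$. By Lemmas 4 and 6, $r_1\to(1/a+1/b)/2$. Define the phase

$$\varphi(t)=\arccos\frac{R(x(t))-r_0}{r_1}.$$

By (P2), $\varphi$ is $d$-Lipschitz. During each switch it passes between $o(1)$ and $\pi-o(1)$. Each switch therefore lasts at least $(\pi-o(1))/d$ in the variable $t$.

Let $J,J'\subset[0,\pi]$ be intervals. At most $(1-|J|/\pi+o(1))d$ switches fail to lie within $J$. By Lemma 6, at least $(|J|/\pi-o(1))d$ lie within it. During each of them, $\varphi$ spends time at least $(|J'|-o(1))/d$ in $J'$. Hence

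$$\liminf\ \mathrm{Leb}\{t\in J:\varphi(t)\in J'\}\ \ge\ |J||J'|/\pi .$$

Over a partition of $[0,\pi]^2$ into rectangles, both the measures and their lower bounds sum to $\pi$. Each measure therefore converges to its lower bound. So, for uniform $t$, the pair $(t,\varphi(t))$ converges to the uniform distribution on the square.

A uniform point of $I$ corresponds to the density $\frac12\sin t$. Under this density, the limiting phase is still uniform and independent of $t$. Finally, $|I|/B\to1$, and by Lemma 4 rounding $x$ changes $R$ by $o(1)$. The result follows with $\Theta=\varphi/2$. $\square$

Define

$$\theta=\frac2\pi\arctan\sqrt{\frac ba},\qquad\kappa=\theta\log\frac p{q_-}+(1-\theta)\log\frac p{q_+}.$$

**Theorem 2.** *Under the hypotheses of Theorem 1, let $u$ be greedy for $y$. For fixed $0\le\alpha<\alpha'\le1$, the fractions of states in $[\alpha B,\alpha'B]$ at which $u$ uses $q_-$ and $q_+$ tend to $\theta$ and $1-\theta$, respectively.*

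*If $\kappa>0$, then $x/B\to1$ in probability under $\pi_u$, and $\lambda_u=(1+o(1))B^m$. If $\kappa<0$, then $\lambda_u=o(B^m)$.*

**Proof:** The greedy rate is $q_-$ when $y(x)<-C$, and $q_+$ when $y(x)>C$. The limit in Theorem 1 has no atom at zero. It is negative exactly when $\tan^2\Theta>a/b$, which has probability $\theta$. This proves the first claim.

By (1), it follows that

$$\log\big(\pi_u(x)/\pi_u(0)\big)=\kappa x+o(B).$$

The error is uniform in $x$, because the left side has bounded increments. So $x/B$ concentrates at $1$ when $\kappa>0$, and at $0$ when $\kappa<0$. $\square$

No policy costs more than $B^m+C$, so for $\kappa>0$ the greedy policy is asymptotically the worst one. We have $\kappa>0$ whenever $p\ge(q_-+q_+)/2$. In that case $\theta\le1/2$, so $\theta\ge\sin^2(\pi\theta/2)=b/(a+b)$, and therefore $p\kappa>\theta a-(1-\theta)b\ge0$.

The proof also explains the failure. The constraints confine $y(x)/x^m$ to a band that includes negative values. The objective cares almost only about short queues, and the best polynomial for that purpose swings across the whole band at long queues.

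**Example 1 (continued).** Here $a=0.1875$ and $b=0.3$, so $\theta\approx0.574$ and $\kappa\approx0.177$. Take the weights with $\rho=0.9$ and the value $\lambda_2=0.95\lambda_1$ that succeed in [1]. Since Theorem 2 holds along every sequence, there is a constant $d_0$ such that $\lambda_u\ge0.99B^2$ whenever $d\ge d_0$ and $B\ge d_0\,d\log^2d$. In particular, every sufficiently large fixed degree fails as the buffer grows.

## 5 Heavy weights: a performance bound

We now show that, at high degree, the same basis can give an almost optimal policy.

**Lemma 7.** *Suppose also that $d^2/(B\log B)\to\infty$. For each $\nu\in[\lambda_0,\lambda^*+1]$, some admissible $\tilde y$ satisfies $|\tilde y-y_\nu|\le e^{-d^2/(CB)}$ at all states. Consequently $\lambda^*-\lambda_1\le e^{-d^2/(CB)}$, and $h^*$ is uniformly within $Be^{-d^2/(CB)}$ of the span of the basis.*

**Proof:** Let $L=\lfloor\delta d^2/B\rfloor$, with $\delta$ so small that the degree in (P5) is less than $d$. By Lemma 1(a), $y_\nu-Y_\nu$ is $O(B^m)$ everywhere, and is $O(B^m\beta^L)$ for $L<x<B-L$. Write its remaining values as a combination of indicators, and approximate each by (P5). After adding $Y_\nu$, the error is at most $CB^{m+1}(4^{-L}+\beta^L)\le e^{-d^2/(CB)}$. The two consequences follow by taking $\nu=\lambda^*$. $\square$

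Fix $\eta\in(0,1/2)$ such that $\beta^{1-\eta}(p/q_-)^\eta\le\beta^{1/2}$, and let $B'=\lceil(1-\eta)B\rceil$. We call the weights *heavy* if $\bar c(B')\ge B^{-\tau}$ for a fixed $\tau$. Uniform weights and power-law weights are heavy. So is a single weight at the full-buffer state.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $d^2/(B\log B)\to\infty$. Let $u$ be greedy for a second-phase solution with heavy weights. Then*

$$\lambda_u\le\lambda^*+C(\lambda^*-\lambda_2)+e^{-d^2/(CB)}.$$

*In particular, $\lambda_u-\lambda^*\to0$ if $\lambda_2=\lambda_1$. Moreover, $\pi_u(x)\le C\beta^{x/2}\pi_u(1)$ for all $x\ge1$.*

**Proof:** Let $y$ be the solution, and let $\varepsilon$ be the error bound of Lemma 7. The approximation of $y_{\lambda_2+\varepsilon}$ is $\lambda_2$-feasible and lies within $C\varepsilon$ of $y_{\lambda_2}$. Hence $D=y_{\lambda_2}-y\ge0$ satisfies $\sum_x\bar c(x)D(x)\le CB\varepsilon$. For $x\le B'$, this gives $D(x)\le CB^{\tau+1}\varepsilon=o(1)$.

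By Lemma 1(a), $u(x)=q_+$ for $C\le x\le B'$. The tail bound on $\pi_u$ now follows from (1) and the choice of $\eta$.

Apply (2) with $y_{\lambda^*}$. Since $u$ is greedy for $y$, and any two rates differ by at most one,

$$s_{y_{\lambda^*}}(x,u(x))-\lambda^*\le|y(x)-y_{\lambda^*}(x)|.$$

For $x\le B'$, the right side is at most $CB^{\tau+1}\varepsilon+C(\lambda^*-\lambda_2)$. For $x>B'$, the left side is $O(B^m)$, and these states have total probability $O(\beta^{B'/2})$. Summing proves the bound. The last assertion about $\lambda_u$ follows from Lemma 7. $\square$

## 6 Iterative reweighting

The scheme proposed in [1] starts from weights $c_0$. At step $n$ it solves the second phase with weights $c_n$, takes a greedy policy $u_n$, and sets $c_{n+1}$ proportional to $\pi_{u_n}$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\kappa>0$, $d^2/(B\log B)\to\infty$ and $\lambda_2=\lambda_1$. Let $c_0$ be light. Then, uniformly in $n$ and in the choices of optimal solutions and greedy policies,*

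$$\lambda_{u_{2n}}=(1+o(1))B^m,\qquad\lambda_{u_{2n+1}}=\lambda^*+o(1).$$

*In particular, for all large $B$, neither the policies nor the weights converge.*

**Proof:** Take $\tau=1$. Enlarge $A$ and $\rho$ so that the tail bound of Theorem 3 implies lightness.

If $c_n$ is light, Theorem 2 gives $\lambda_{u_n}=(1+o(1))B^m$ and $\bar c_{n+1}(B')\to1$. So $c_{n+1}$ is heavy. Theorem 3 then gives $\lambda_{u_{n+1}}=\lambda^*+o(1)$ and shows that $c_{n+2}$ is light.

Both theorems are uniform over their classes of weights. One threshold on $B$ therefore suffices for the whole induction. The weights do not converge because $\bar c_n(B')$ alternates between $o(1)$ and $1-o(1)$. $\square$

The queue of [1] satisfies these hypotheses with, for instance, $d=\lceil B^{2/3}\rceil$. Each good policy avoids long queues, so the next linear program ignores them and its policy fills the buffer. Under the same hypotheses, Theorem 3 supplies a simple repair: move a fraction $1/B$ of the weight to state $B$ at every step. Every iterate is then asymptotically optimal.

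## 7 Conclusions

For the queues and degrees considered here, the first phase and the lightly weighted second phase obey the same arcsine law. In the example of [1], both produce an asymptotically worst policy. The success of geometric weights in that example depends on the low degree of the basis. Once $d\gg\sqrt{B\log B}$, a good policy is obtained by placing some weight on states that good policies almost never visit.

Several questions remain. Our proofs concern exact optimal solutions, and they give no numerical value for the degree at which the failure begins. We have not treated tails between the light and heavy classes, heavy weights at degrees below $\sqrt{B\log B}$, or damped reweighting. We also do not know whether a comparable limit law holds for networks of queues.
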